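# The Donoho–Liu risk bounds by separation and Bessel's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho and Liu (1991) showed that a modulus of continuity determines the minimax squared-error risk for an affine functional over a convex class, to within a factor $5/4$. This holds in white noise. It also holds asymptotically for densities, when the Hellinger modulus follows a power law, is nearly attained by pairs whose ratio tends uniformly to one, and matches the $L_2$ modulus of a bounded class. We give a short proof of both statements under the original hypotheses.

The white noise theorem comes from separating a convex set from a hyperboloid. The lower bound for densities comes from a finite-sample comparison: along a segment of densities with bounded Fisher information, every estimator can be traded for a polynomial in one normal observation, with the same mean and no larger variance. No convergence of experiments, central limit theorem or minimax theorem is used. As in the original, the numerical value $5/4$ is taken from published work on the bounded normal mean.

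## 1. Introduction

A sample $X_1,\dots,X_n$ is drawn from an unknown member $f$ of a convex class $\mathbf F$ of densities, and an affine functional $T(f)$ is to be estimated with squared-error loss. Write $R_N(n)$ for the minimax risk. Write $R_A(n)$ for the minimax risk among *affine* estimators, those of the form $e+n^{-1}\sum\psi(X_i)$. With $H(f,g)=\|\sqrt f-\sqrt g\|_2$, the Hellinger modulus is
$$\omega(\varepsilon)=\sup\{|T(f)-T(g)|: f,g\in\mathbf F,\ H(f,g)\le\varepsilon\}.$$

Suppose that $\omega(\varepsilon)\sim A\varepsilon^r$ as $\varepsilon\to0$, with $A>0$ and $0<r<1$. The main result of Donoho and Liu (1991; hereafter [DL]) is that
$$R_A(n)\sim r^r(1-r)^{1-r}\,\frac{\omega^2(n^{-1/2})}{4},\qquad R_N(n)\ge\frac45R_A(n)(1+o(1)),\tag{1.1}$$
under two further conditions. First, the modulus is nearly attained by pairs whose ratio tends uniformly to 1. Second, the densities are bounded, and the Hellinger and $L_2$ moduli agree asymptotically after rescaling. Precise statements are in Theorem 5 and Corollary 6.

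The proof in [DL] has two substantial parts. The upper bound rests on a theorem about white noise: for affine estimators, a convex class is exactly as hard as its hardest segment. This is proved by finding a maximizing segment, differentiating there, and approximating general classes by weakly compact ones. The lower bound passes from segments to Hellinger geodesics and then to a Gaussian limit experiment, through several theorems of Le Cam. A separate argument treats affine estimators.

We replace each part by one step.

1. A hyperplane separating a convex set from a hyperboloid supplies the minimax kernel and its worst bias together. No maximizing segment is needed.
2. Along a segment of densities, the mean of any estimator is a polynomial in the parameter. Bessel's inequality bounds the variance from below by a sum that is exactly the variance of the unbiased estimator of that polynomial in a normal model. This holds at each sample size, and it treats affine and arbitrary estimators at once.

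The two arguments are given in Appendices A and B. Section 4, which the general theorem does not need, checks the hypotheses for the three examples of [DL].

We use the following notation for the bounded normal mean. Let $\rho_N(\tau,\sigma)$ be the minimax risk for estimating $\theta\in[-\tau,\tau]$ from $y\sim N(\theta,\sigma^2)$, and let $\rho_A(\tau,\sigma)=\tau^2\sigma^2/(\tau^2+\sigma^2)$ be its affine counterpart. A bullet stands for either $A$ or $N$. Rescaling gives $\rho_\bullet(c\tau,c\sigma)=c^2\rho_\bullet(\tau,\sigma)$. Put
$$\xi_\bullet(r)=\sup_{\nu>0}\nu^{2r-2}\rho_\bullet(\nu,1),$$
so that $\xi_A(r)=r^r(1-r)^{1-r}$. Like [DL], we quote the bound
$$\rho_A(\tau,\sigma)\le\tfrac54\,\rho_N(\tau,\sigma)\qquad\text{for all }\tau,\sigma>0\tag{1.2}$$
from Donoho, Liu and MacGibbon (1990). It serves only to replace the ratio $\xi_A/\xi_N$, or $\rho_A/\rho_N$, by a number.

## 2. The white noise problem

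Let $I$ be an interval, possibly the whole line, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(I)$. The data are $Y(dt)=f(t)\,dt+\sigma W(dt)$ on $I$, with $W$ a Wiener process and $f$ in a nonempty set $\mathbf F\subset L_2(I)$. The affine estimator $e+\int\psi\,dY$, with $\psi\in L_2(I)$, has risk
$$\big(e+\langle\psi,f\rangle-T(f)\big)^2+\sigma^2\|\psi\|^2.\tag{2.1}$$
Denote the minimax affine risk by $R_A^*(\sigma;\mathbf F)$ and the segment joining $f$ and $g$ by $[f,g]$. Set
$$\omega_2(\varepsilon)=\sup\{|T(f)-T(g)|:f,g\in\mathbf F,\ \|f-g\|\le\varepsilon\}.$$

The next statement contains Theorems 1 and 2 of [DL].

**Theorem 1.** *Let $\mathbf F$ be convex and $T$ affine.*

(a) *We have*
$$R_A^*(\sigma;\mathbf F)=\sup_{f,g\in\mathbf F}R_A^*(\sigma;[f,g])=\sup_{\varepsilon>0}\frac{\sigma^2\omega_2^2(\varepsilon)}{4\sigma^2+\varepsilon^2}.\tag{2.2}$$
*When this is finite, a minimax affine estimator exists.*

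(b) *Suppose $[f,g]$ attains the first supremum, and put $f_0=(f+g)/2$. Then $|T(f)-T(g)|=\omega_2(\|f-g\|)$, and*
$$T(f_0)+\int\psi\,(dY-f_0\,dt),\qquad\psi=\frac{T(f)-T(g)}{4\sigma^2+\|f-g\|^2}\,(f-g),\tag{2.3}$$
*is minimax affine both for $[f,g]$ and for $\mathbf F$.*

(c) *Such a hardest segment exists if $\mathbf F$ is norm-closed and norm-bounded and $\omega_2(\varepsilon)\to0$ as $\varepsilon\to0$.*

The proof is in Appendix A. On a segment, $\int(f-g)\,dY$ is sufficient, so the problem is a rescaled bounded normal mean problem. By (1.2) and (2.2), no estimator therefore has maximum risk over $\mathbf F$ below $\frac45R_A^*(\sigma;\mathbf F)$.

**Corollary 2.** *Let $\mathbf F$ be convex and $T$ affine, with $\omega_2(\varepsilon)\sim B\varepsilon^r$, $B>0$, $0<r\le1$. As $\sigma\to0$,*
$$R_A^*(\sigma;\mathbf F)\sim\xi_A(r)\,\omega_2^2(2\sigma)/4.$$
*If $r<1$, hardest segments, when they exist, have length $\sim2\sigma\sqrt{r/(1-r)}$.*

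*Proof.* Shrinking a pair along its own segment shows that $\omega_2(\varepsilon)/\varepsilon$ is nonincreasing. The range $\varepsilon\ge\eta$ thus contributes at most $\sigma^2\omega_2^2(\eta)/\eta^2$ to (2.2). This is $o(\sigma^{2r})$ if $r<1$. If $r=1$, it is arbitrarily close in ratio to the claimed value $B^2\sigma^2$ when $\eta$ is small.

For $\varepsilon=2\sigma\nu<\eta$, the expression in (2.2) equals
$$\frac{B^2(2\sigma)^{2r}}{4}\cdot\frac{\nu^{2r}}{1+\nu^2}$$
up to a factor that tends uniformly to 1 as $\eta\to0$. The last fraction has supremum $\xi_A(r)$. If $r<1$, it tends to zero at $0$ and $\infty$, and its only maximum is at $\nu^2=r/(1-r)$. ∎

## 3. Risk bounds for densities

We compare the density problem with a Gaussian one in each direction. The first comparison is the easy one, and is taken from [DL].

**Lemma 3.** *Suppose $f\le M$ on $I$, and let $\psi\in L_2(I)$ be extended by zero. The risk of $e+n^{-1}\sum\psi(X_i)$ at $f$ is at most (2.1) with $\sigma^2=M/n$.*

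*Proof.* The biases coincide, and the variance is at most $n^{-1}\int\psi^2f\le M\|\psi\|^2/n$. ∎

For the opposite direction, take distinct densities $f,g$ and define
$$f_\theta=\frac{f+g}2+\theta\,\frac{f-g}2\quad(|\theta|\le1),\qquad J(f,g)=\frac14\int\frac{(f-g)^2}{\min(f,g)},$$
with $0/0=0$. The number $J$ bounds the Fisher information of the family $\{f_\theta\}$. Below, $Z$ is standard normal, and $E_\theta$ refers to a sample of size $n$ from $f_\theta$.

**Theorem 4.** *Let $\sigma>0$ satisfy $nJ(f,g)\sigma^2\le1$. Let $S=S(X_1,\dots,X_n)$ have finite variance under every $f_\theta$. Then there is a polynomial $q$ such that, for all $|\theta|\le1$,*
$$E\,q(\theta+\sigma Z)=E_\theta S,\qquad\operatorname{Var}q(\theta+\sigma Z)\le\operatorname{Var}_\theta S.$$
*If $S$ is affine, so is $q$. Consequently, if $T$ is affine on a convex class $\mathbf F$ containing $f$ and $g$, then*
$$R_\bullet(n)\ge\frac{(T(f)-T(g))^2}{4}\,\rho_\bullet(1,\sigma).\tag{3.1}$$

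Applying (3.1) to pairs that nearly attain the modulus gives the lower bounds of [DL].

**Theorem 5.** *Let $\mathbf F$ be convex and $T$ affine, with $\omega(\varepsilon)\sim A\varepsilon^r$, $A>0$, $0<r<1$. Suppose that for all small $\varepsilon$ there are $f_\varepsilon,g_\varepsilon\in\mathbf F$ with*
$$T(f_\varepsilon)-T(g_\varepsilon)\ge\omega(\varepsilon)(1+o(1)),\qquad H(f_\varepsilon,g_\varepsilon)\le\varepsilon(1+o(1)),\tag{3.2}$$
$$|f_\varepsilon-g_\varepsilon|\le\eta_\varepsilon\,g_\varepsilon\ \text{ a.e.},\qquad\eta_\varepsilon\to0.\tag{3.3}$$
*Then, for $\bullet=A$ and for $\bullet=N$,*
$$R_\bullet(n)\ge\xi_\bullet(r)\,\frac{\omega^2(n^{-1/2})}{4}(1+o(1)).\tag{3.4}$$

Theorems 4 and 5 are proved in Appendix B. The two directions now meet.

**Corollary 6.** *In addition to the hypotheses of Theorem 5, suppose that the members of $\mathbf F$ are bounded by $M$ on an interval $I$, and that the $L_2(I)$ modulus satisfies*
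$$\omega_2(2\sqrt M\,\varepsilon)\sim\omega(\varepsilon).\tag{3.5}$$
*Let $e_n+\int\psi_n\,dY$ be minimax affine in white noise on $I$ at level $\sigma=\sqrt{M/n}$, and put $T_n=e_n+n^{-1}\sum\psi_n(X_i)$. Then*
$$\sup_{f\in\mathbf F}E_f\big(T_n-T(f)\big)^2\sim R_A(n)\sim r^r(1-r)^{1-r}\,\frac{\omega^2(n^{-1/2})}{4}.$$
*This maximum risk exceeds $R_N(n)$ asymptotically by at most the factor $\xi_A(r)/\xi_N(r)\le5/4$. In particular, (1.1) holds.*

*Proof.* By (3.5), $\omega_2(0)=0$, so $T$ depends only on the restriction of $f$ to $I$ and Section 2 applies. Lemma 3, Corollary 2 and (3.5) bound the maximum risk of $T_n$ by $\xi_A(r)\omega^2(n^{-1/2})(1+o(1))/4$. Compare this with the two cases of (3.4), and use (1.2). ∎

Taking $I=\mathbb R$ gives Corollary 6 of [DL].

## 4. Three density classes

Fix $M,\delta>0$ with $2M\delta<1$, and let $I=[-\delta,\delta]$. Given a convex class $\mathbf G$ of functions on $I$, put $\mathbf G_M=\{a\in\mathbf G:0\le a\le M\}$. Let $\mathbf F$ consist of the densities whose restrictions to $I$ lie in $\mathbf G_M$.

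Every $a\in\mathbf G_M$ extends to such a density: give it the value $M(1-\int_Ia)$ on $(\delta,\delta+1/M]$ and zero elsewhere outside $I$. This extension is bounded by $M$, so nothing below changes if that bound is imposed on the whole line.

**Lemma 7.** *Let $T$ be affine on $\mathbf G_M$, and let $B>0$ and $0<r<1$. Assume the following as $\varepsilon\to0$.*

(i) *$\omega_2(\varepsilon)\le B\varepsilon^r(1+o(1))$.*

(ii) *There are $a,b\in\mathbf G_M$ with $\|a-b\|\le\varepsilon$ and $T(a)-T(b)\sim B\varepsilon^r$. They agree outside an interval whose length tends to zero, and on that interval both tend uniformly to $M$.*

*Then $\omega(\varepsilon)\sim B(2\sqrt M\varepsilon)^r$, and the hypotheses of Corollary 6 hold.*

*Proof.* Take the pair in (ii) at $2\sqrt M\varepsilon$, and extend it as above to densities $f_\varepsilon,g_\varepsilon$. The contribution of $I$ to $H^2(f_\varepsilon,g_\varepsilon)$ is
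$$\int_I\frac{(a-b)^2}{(\sqrt a+\sqrt b)^2}\le\varepsilon^2(1+o(1)).$$
Cauchy–Schwarz on the shrinking interval gives $\int_I(a-b)=o(\varepsilon)$. The two masses outside $I$ therefore differ by $o(\varepsilon)$, and each is at least $1-2M\delta$. They contribute $o(\varepsilon^2)$ to $H^2$, and (3.3) holds.

Using these pairs at $\lambda\varepsilon$, and then letting $\lambda\uparrow1$, gives $\omega(\varepsilon)\ge B(2\sqrt M\varepsilon)^r(1+o(1))$. Conversely, $\|f-g\|\le2\sqrt M\,H(f,g)$ on $\mathbf F$, so $\omega(\varepsilon)\le\omega_2(2\sqrt M\varepsilon)$. With (i), this proves the formula for $\omega$, and also (3.2) and (3.5). ∎

In each example, $h$ denotes a difference of two members of $\mathbf G$.

### 4.1. Decreasing densities

Let $\mathbf G$ be the nonincreasing functions with Lipschitz constant $C>0$, and let $T(f)=f(0)$. Then $h$ is $C$-Lipschitz. If $h(0)\ge w$ with $w$ small, it follows that
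$$\|h\|^2\ge\int(w-C|t|)_+^2\,dt=\frac{2w^3}{3C}.$$
Equality holds for $a(t)=M-\min(Ct_+,w)$ and $b(t)=a(t+w/C)$. Lemma 7 applies with $r=2/3$ and $B=(3C/2)^{1/3}$.

### 4.2. The Sacks–Ylvisaker class

Let $\mathbf G$ be the functions with $|f(t)-f(0)-tf'(0)|\le t^2/2$, and let $T(f)=f(0)$. The even part of $h$ is at least $h(0)-t^2$, and its norm is at most $\|h\|$. If $h(0)\ge w$ with $w$ small, then
$$\|h\|^2\ge\int(w-t^2)_+^2\,dt=\tfrac{16}{15}w^{5/2}.$$
Equality holds for $a,b=M-w\pm\frac12(w-t^2)_+$. Lemma 7 applies with $r=4/5$ and $B=(15/16)^{2/5}$.

In both of these examples, $\omega_2(\varepsilon)=B\varepsilon^r$ exactly for small $\varepsilon$. By the proof of Corollary 2, the displayed pair with $\|a-b\|^2=4\sigma^2r/(1-r)$ is hardest when $\sigma$ is small. Formula (2.3) then gives $\psi=rw(a-b)/\|a-b\|^2$, which is even and has integral 1. Since $(a+b)/2$ is affine on the support of $\psi$, the constant term of the estimator vanishes.

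### 4.3. Local Sobolev classes

Let $0\le k<m$ be integers, $1\le p\le\infty$ and $C>0$. Assume $m-k>1/p$; this excludes only $p=1$, $k=m-1$, where the exponent below would be zero. Let $\mathbf G$ be the functions with $f,\dots,f^{(m-1)}$ absolutely continuous on $I$ and $\|f^{(m)}\|_{L_p(I)}\le C$. Take $T(f)=f^{(k)}(0)$ and
$$r=\frac{m-k-1/p}{m+1/2-1/p}.$$

Call $\phi$ *admissible* on an interval if $\phi,\dots,\phi^{(m-1)}$ are locally absolutely continuous there, with $\|\phi\|_2\le1$ and $\|\phi^{(m)}\|_p\le1$ on that interval. Let $A_*$ be the supremum of $\phi^{(k)}(0)$ over functions admissible on $\mathbb R$. By translation and scaling, $A_*$ is the best constant in $\|\phi^{(k)}\|_\infty\le A_*\|\phi\|_2^r\|\phi^{(m)}\|_p^{1-r}$.

Taylor's formula and the equivalence of norms on polynomials of degree less than $m$ give, on any unit interval $U$,
$$\max_{j<m}\|\phi^{(j)}\|_{L_\infty(U)}\le c_m\big(\|\phi\|_{L_2(U)}+\|\phi^{(m)}\|_{L_p(U)}\big).$$
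Thus $0<A_*<\infty$, and functions admissible on $\mathbb R$ are uniformly bounded.

Let $\phi$ be admissible on $[-L,L]$, with $L$ a positive integer. Combining the $2L$ unit intervals gives $\|\phi^{(j)}\|_{L_p[-L,L]}\le c_m(\sqrt{2L}+1)$ for $j<m$. Fix a smooth $\chi$ supported in $(-1,1)$, with $0\le\chi\le1$ and $\chi=1$ near 0. By Leibniz's rule, there is a constant $c$, independent of $\phi$ and $L$, such that
$$\phi_L(t)=\chi(t/L)\phi(t)/(1+cL^{-1/2})\quad\text{is admissible on }\mathbb R.\tag{4.1}$$

Now define $u$ by $u^{m+1/2-1/p}=\varepsilon/(2C)$, and substitute $h(t)=\varepsilon u^{-1/2}\phi(t/u)$. The constraints $\|h\|\le\varepsilon$ and $\|h^{(m)}\|_{L_p(I)}\le2C$ say that $\phi$ is admissible on $[-\delta/u,\delta/u]$. Moreover,
$$h^{(k)}(0)=(2C)^{1-r}\varepsilon^r\phi^{(k)}(0).$$
So (4.1) with $L=\lfloor\delta/u\rfloor$ proves (i), with $B=A_*(2C)^{1-r}$.

For (ii), take functions admissible on $\mathbb R$ with $\phi^{(k)}(0)\to A_*$. Cut them off by (4.1) with $L=\lfloor u^{-1/2}\rfloor$, and substitute as above. The resulting $h$ is supported in $[-\sqrt u,\sqrt u]$, and $\|h\|_\infty=O(u^{m-1/p})\to0$. The pair $a,b=M-\|h\|_\infty\pm h/2$ satisfies (ii).

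We have recovered Theorems 9, 10 and 12 of [DL].

**Theorem 8.** *Let $2M\delta<1$, and in Section 4.3 let $m-k>1/p$. The conclusions of Corollary 6 hold for all three classes, with the following asymptotic values.*

| Class | $\omega(\varepsilon)$ | $R_A(n)$ |
|---|---|---|
| Decreasing | $(6MC)^{1/3}\varepsilon^{2/3}$ | $12^{-1/3}(CM/n)^{2/3}$ |
| Sacks–Ylvisaker | $(15M/4)^{2/5}\varepsilon^{4/5}$ | $\frac34\,15^{-1/5}(M/n)^{4/5}$ |
| Local Sobolev | $2A_*C^{1-r}M^{r/2}\varepsilon^r$ | $\xi_A(r)A_*^2C^{2-2r}(M/n)^r$ |

*In the first case, $T_n$ may be taken to be the kernel estimator with kernel $(1-|t|)_+$ and bandwidth $(12M/(C^2n))^{1/3}$. In the second, the kernel is $\frac34(1-t^2)_+$ and the bandwidth is $(15M/n)^{1/5}$.*

## 5. Discussion

### 5.1. Earlier work

Theorems 1, 5 and 8 and the two corollaries are due to [DL]. So are the reduction to segments, Lemma 3, and the extremal shapes in Section 4. The affine risk for the second example goes back to Sacks and Ylvisaker (1981). Our contribution is the route through the two appendices.

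The symmetric case of Theorem 1 is due to Ibragimov and Has'minskii (1984). Donoho (1994) treats the general case through the modulus and its connection with optimal recovery; see also Armstrong and Kolesár (2018). [DL] mention one more proof, in an unpublished manuscript of Brown and Liu, which we have not seen.

Convex duality is a familiar tool in this subject. Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) use minimax theorems to obtain the risk up to constant factors, in wider classes of models. Obtaining a linear rule from a hyperplane that supports the set of pairs (data, target) is the classical argument of optimal recovery, often called Smolyak's lemma; see Micchelli and Rivlin (1977). Appendix A adapts that idea. The choice of a hyperboloid as the second set makes the separation settle the bias–variance tradeoff as well, with the exact constant.

The ingredients of Theorem 4 are also classical. Inequality (B.2) is the bound of Bhattacharyya (1946), here computed with the orthogonal decomposition of Hoeffding (1948). Its attainment by polynomials in the normal model is well known; see Fend (1959) and Blight and Rao (1974). Keeping only its first term gives the Cramér–Rao method, used for densities by Brown and Farrell (1990) and for affine estimators in [DL]. Kunisky (2020) makes related termwise comparisons of binomial and Gaussian expansions in testing problems.

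Keeping all the terms, and reading their sum as a Gaussian variance, is what gives the constant $\rho_N$ at finite $n$. We have not found this comparison in the literature. The usual alternative is local asymptotic normality followed by the representation theory for limit experiments, as in van der Vaart (1998). Theorem 4 needs neither.

### 5.2. Scope

Theorem 4 compares means and variances only, so it is specific to squared-error loss. It does not assert convergence of experiments. We have not reproved the numerical bound (1.2). Nor have we recomputed the values $\xi_A/\xi_N\le1.178$ at $r=2/3$ and $\xi_A/\xi_N\le1.243$ at $r=4/5$ reported in [DL]. They concern the same function $\xi_N$, and can be inserted in Theorem 8 unchanged.

## Appendix A. Separation from a hyperboloid

*Proof of Theorem 1.* In $L_2(I)\times\mathbb R$, consider the symmetric convex set
$$K=\{(f-g,\ T(f)-T(g)):f,g\in\mathbf F\}.$$
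Put
$$N(h)=(4\sigma^2+\|h\|^2)^{1/2},\qquad s=\sup_{(h,t)\in K}\frac{t}{N(h)}.$$
By the definition of $\omega_2$, the last member of (2.2) equals $\sigma^2s^2$. For $b\in\mathbb R$ and $\psi\in L_2(I)$, let $Q(b,\psi)$ be the norm of the vector $(b/2\sigma,\psi)$. Cauchy–Schwarz against $(2\sigma,h)$ gives
$$|b+\langle\psi,h\rangle|\le Q(b,\psi)\,N(h).\tag{A.1}$$

*Lower bound.* Let $(h,t)\in K$ come from $f,g$. The biases of an affine estimator at $g$ and at $f$ differ by $b=t-\langle\psi,h\rangle$. By (2.1) and (A.1), one of the two risks is at least
$$b^2/4+\sigma^2\|\psi\|^2=\sigma^2Q^2(b,\psi)\ge\sigma^2t^2/N^2(h).$$
Hence $R_A^*(\sigma;\mathbf F)\ge\sigma^2s^2$.

*Upper bound.* We may assume $s<\infty$. The set $\{(h,t):t>sN(h)\}$ is open, convex and disjoint from $K$, so a closed hyperplane separates the two. This hyperplane is not vertical, because the open set has points above every $h$. Thus there are $b$ and $\psi$ with
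$$t\le b+\langle\psi,h\rangle\ \text{ on }K,\qquad b+\langle\psi,h\rangle\le sN(h)\ \text{ for all }h.\tag{A.2}$$
Since $(0,0)\in K$, we have $b\ge0$.

In the second inequality, replace $h$ by $h/\lambda$ and multiply by $\lambda>0$:
$$\lambda b+\langle\psi,h\rangle\le s\,(4\sigma^2\lambda^2+\|h\|^2)^{1/2}.$$
By continuity, this also holds at $\lambda=0$. Choosing $\lambda=b/(4\sigma^2)$ and $h=\psi$ gives $Q^2\le sQ$, that is, $Q(b,\psi)\le s$.

The first inequality in (A.2) says that the values of $T-\langle\psi,\cdot\rangle$ on $\mathbf F$ lie in an interval of length $b$. Let $e$ be its midpoint. Then $e+\int\psi\,dY$ has maximum risk at most
$$b^2/4+\sigma^2\|\psi\|^2=\sigma^2Q^2(b,\psi)\le\sigma^2s^2.$$

So $R_A^*(\sigma;\mathbf F)=\sigma^2s^2$, and this value is attained. Applied to a segment $[f,g]$ in place of $\mathbf F$, the same formula gives $R_A^*(\sigma;[f,g])=\sigma^2t^2/N^2(h)$. This proves (a).

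*The hardest segment.* If $[f,g]$ is hardest, label its endpoints so that $t=sN(h)$. Then $t=\omega_2(\|h\|)$, since otherwise some pair would give a larger ratio. With $b,\psi$ from (A.2),
$$t\le b+\langle\psi,h\rangle\le Q(b,\psi)N(h)\le sN(h)=t.$$
Equality holds throughout. Equality in Cauchy–Schwarz forces $(b/2\sigma,\psi)=s\,(2\sigma,h)/N(h)$, so $\psi=th/N^2(h)$. The first equality shows that $T-\langle\psi,\cdot\rangle$ takes the two endpoints of its interval at $f$ and $g$. Hence $e=T(f_0)-\langle\psi,f_0\rangle$, and the estimator is (2.3). Its maximum risk over $\mathbf F$ equals $R_A^*(\sigma;[f,g])$, which proves (b).

Under the hypotheses of (c), $T$ is norm-continuous on $\mathbf F$. Also $s<\infty$, because $\omega_2(\varepsilon)/\varepsilon$ is nonincreasing and $\omega_2$ is finite near zero. The function $T(f)-T(g)-sN(f-g)$ is concave and continuous, hence weakly upper semicontinuous, on the weakly compact set $\mathbf F\times\mathbf F$. Its supremum is zero, since $N$ is bounded there. A maximizing pair gives a hardest segment. ∎

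## Appendix B. Comparison with a normal mean

### B.1. Proof of Theorem 4

Write $\mu(\theta)=E_\theta S$, and fix $\theta\in[-1,1]$. As $J<\infty$, all members of the family vanish on the same set, up to null sets. Off that set, put $v=(f-g)/(2f_\theta)$. Under $f_\theta$, this function has mean zero and variance $J_\theta\in(0,J]$.

For $|\theta+u|\le1$ we have $f_{\theta+u}=f_\theta(1+uv)$. The likelihood ratio of the sample is therefore
$$\prod_{i=1}^n\big(1+uv(X_i)\big)=\sum_{k=0}^nu^kU_k,\qquad U_k=\sum_{i_1<\dots<i_k}v(X_{i_1})\cdots v(X_{i_k}),$$
with $U_0=1$. It follows that
$$\mu(\theta+u)=\sum_{k=0}^nc_ku^k,\qquad c_k=E_\theta[SU_k].\tag{B.1}$$
Thus $\mu$ is a polynomial, and the $c_k$ are its Taylor coefficients at $\theta$.

Products over different index sets are orthogonal, by independence. So the $U_k$ are orthogonal, and
$$E_\theta U_k^2=\binom nkJ_\theta^k\le\frac{(nJ)^k}{k!}\le\frac{1}{k!\,\sigma^{2k}}.$$
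Bessel's inequality gives
$$\operatorname{Var}_\theta S\ge\sum_{k=1}^n\frac{c_k^2}{E_\theta U_k^2}\ge\sum_{k=1}^nk!\,\sigma^{2k}c_k^2.\tag{B.2}$$

Let $Z'$ be standard normal, and define $q(y)=E\,\mu(y+\mathrm i\sigma Z')$. This is a real polynomial, and *it does not depend on $\theta$*. The Hermite polynomials $\mathrm{He}_k(x)=E(x+\mathrm iZ')^k$ satisfy $\mathrm{He}_0=1$ and
$$E[\mathrm{He}_j(Z)\mathrm{He}_k(Z)]=k!\,1_{\{j=k\}}.$$
Indeed, their exponential generating function is $e^{ux-u^2/2}$, and $E[e^{uZ-u^2/2}e^{wZ-w^2/2}]=e^{uw}$.

The polynomial identity (B.1) holds for complex $u$ as well, so
$$q(\theta+\sigma Z)=\sum_{k=0}^nc_k\sigma^k\,\mathrm{He}_k(Z).$$
The mean of this variable is $c_0=\mu(\theta)$, and its variance is exactly the last sum in (B.2). If $S$ is affine, then $\mu$ has degree at most one and $q=\mu$.

For (3.1), we may assume $\Delta=T(f)-T(g)\ne0$. Then $T(f_\theta)=T(f_0)+\theta\Delta/2$. Given an estimator $\hat T$ with finite maximum risk, put $S=2(\hat T-T(f_0))/\Delta$. For every $|\theta|\le1$,
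$$E_\theta\big(\hat T-T(f_\theta)\big)^2=\frac{\Delta^2}4E_\theta(S-\theta)^2\ge\frac{\Delta^2}4E\big(q(\theta+\sigma Z)-\theta\big)^2.$$
Take the supremum over $\theta$, recalling that $q$ is affine whenever $\hat T$ is. ∎

### B.2. Proof of Theorem 5

By (3.3), $\max(f_\varepsilon,g_\varepsilon)\le\min(f_\varepsilon,g_\varepsilon)/(1-\eta_\varepsilon)$. Since $(f-g)^2\le4\max(f,g)(\sqrt f-\sqrt g)^2$,
$$J(f_\varepsilon,g_\varepsilon)\le\frac{H^2(f_\varepsilon,g_\varepsilon)}{1-\eta_\varepsilon}\le\varepsilon^2(1+o(1)).$$
Fix $\nu>0$ and $0<\lambda<1$, and take $\varepsilon=\lambda\nu/\sqrt n$. For large $n$ we have $nJ\le\nu^2$, so (3.1) applies with $\sigma=1/\nu$. Using (3.2), the power law for $\omega$, and $\rho_\bullet(1,1/\nu)=\nu^{-2}\rho_\bullet(\nu,1)$, we obtain
$$\liminf_{n\to\infty}\frac{4R_\bullet(n)}{\omega^2(n^{-1/2})}\ge\lambda^{2r}\,\nu^{2r-2}\rho_\bullet(\nu,1).$$
Let $\lambda\uparrow1$, and take the supremum over $\nu$. ∎

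## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86** 655–683.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* **8** 1–14.

Blight, B. J. N. and Rao, P. V. (1974). The convergence of Bhattacharyya bounds. *Biometrika* **61** 137–142.

Brown, L. D. and Farrell, R. H. (1990). A lower bound for the risk in estimating the value of a probability density. *J. Amer. Statist. Assoc.* **85** 1147–1153.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19** 668–701.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

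Fend, A. V. (1959). On the attainment of Cramér–Rao and Bhattacharyya bounds for the variance of an estimate. *Ann. Math. Statist.* **30** 381–388.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

Ibragimov, I. A. and Has'minskii, R. Z. (1984). On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Teor. Veroyatnost. i Primenen.* **29** 19–32.

Juditsky, A. B. and Nemirovski, A. S. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* **37** 2278–2300.

Kunisky, D. (2020). Hypothesis testing with low-degree polynomials in the Morris class of exponential families. arXiv:2011.03693.

Micchelli, C. A. and Rivlin, T. J. (1977). A survey of optimal recovery. In *Optimal Estimation in Approximation Theory* 1–54. Plenum, New York.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

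Sacks, J. and Ylvisaker, D. (1981). Asymptotically optimum kernels for density estimation at a point. *Ann. Statist.* **9** 334–346.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.
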